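# Deep thermalization beyond the factor of two

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many Haar moments survive when most of a random state is measured? For a state drawn from an arbitrary global $t$-design, the known guarantee is an approximate $t/2$-design on the unmeasured subsystem, valid for $t\ll\sqrt{N_A}$, where $N_A$ is the dimension of that subsystem. We go beyond both restrictions in trace norm, for sufficiently accurate global designs and sufficiently large measured subsystems. The projected order exceeds $t/2$ whenever $t$ is at least a large multiple of $\log N_A$, with expected error exponentially small in $\min(t,N_A)$. Once $t$ is a large enough multiple of $N_A$, the order reaches $(\pi/2-\eta)t$ for any fixed $\eta>0$. In this regime the projected order exceeds the global order $t$, with no assumption of chaos. For large $N_A$, the constant $\pi/2$ cannot be replaced by any number above $e$. We also construct global $t$-designs, for large $t$, that are almost maximally far from $3t/2$-designs, so the extra moments need not be present before the measurement.

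---

Measuring part of a many-body state leaves a random pure state on the rest. The distribution of this state is the projected ensemble, and *deep thermalization* is the approach of its moments to those of the Haar measure [1,2]. State designs give a way to count the randomness on both sides of the measurement. One supplies a global state with $t$ Haar moments and asks for the number $k$ of Haar moments in the output.

Cotler et al. [1] gave a sufficient global order that grows with the number of measured qubits. Ghosh, Mirani, Quek and Xu [3] removed this dependence by showing that $t=2k$ suffices. Mok, Haug, Ho and Preskill [4] proved a related $2k\to k$ theorem for relative-error designs and extended it to Scrooge ensembles. Both proofs replace a power of the outcome probability by a constant. This costs an error of order $k/\sqrt{N_A}$, so the guarantees are informative only for $k\ll\sqrt{N_A}$.

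Ref. [3] also constructs a $(2k-1)$-design whose projected $k$-th moment stays some distance $\varepsilon(N_A,k)>0$ from Haar. It concludes that the factor of two is optimal, and proposes chaotic dynamics as the way around it. The size of $\varepsilon(N_A,k)$ is not estimated there, which leaves the following question open:

> *If a small error is allowed, must measurement still cost half of the design order?*

*The factor of two can be beaten.* We show that it need not, once $t$ exceeds a constant times the number of unmeasured qubits. A global $(2k-1)$-design then gives a projected $k$-design with error exponentially small in $\min(k,N_A)$. The obstruction of Ref. [3] remains, but it can be no larger than this error.

*High-order designs are boosted.* When $t\gg N_A\gg1$, every sufficiently accurate global $t$-design on a large enough system gives an approximate projected design of order nearly $\pi t/2$.

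*The gain is at most a constant factor.* In the same regime, some exact $t$-designs fail almost completely just above order $et$. If instead $N_A$ is sufficiently large compared with $t$, failure can occur just above $2t/\pi$. The worst case therefore changes from a loss to a gain as $t$ grows relative to $N_A$.

**Our setup** — Let $\mathcal H_A,\mathcal H_B$ have dimensions $N_A\ge2$ and $N_B$. Measuring $B$ in a fixed basis $\{|z\rangle\}$ gives

$$|\tilde\Phi_z\rangle=(\mathbb I_A\otimes\langle z|)|\Phi\rangle,\qquad q_z=\langle\tilde\Phi_z|\tilde\Phi_z\rangle,\qquad |\Phi_z\rangle=|\tilde\Phi_z\rangle/\sqrt{q_z}.$$

Outcomes with $q_z=0$ are omitted. The Haar moment $\rho^{(k)}_{\rm Haar}$ is the maximally mixed state on $\mathrm{Sym}^k(\mathcal H_A)$, which has dimension $D_k=\binom{N_A+k-1}{k}$. The design error of one global state is

$$\mathrm{err}_k(\Phi)=\Big\|\sum_z q_z\big(|\Phi_z\rangle\langle\Phi_z|\big)^{\otimes k}-\rho^{(k)}_{\rm Haar}\Big\|_1\in[0,2].$$

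It is nondecreasing in $k$, by partial trace. A random $\Phi$ is an $\varepsilon'$-approximate $t$-design if $\mathbb E(|\Phi\rangle\langle\Phi|)^{\otimes t}$ is within $\varepsilon'$ of its Haar value in trace norm.

**Projection preserves more than half of the design order** — Our main result covers three overlapping ranges.

**Theorem 1.** *There is an absolute constant $C_0$, and for each $\eta\in(0,1)$ there are $C,c>0$, such that the following holds. Let $t\ge2$, and let $\Phi$ be drawn from an $\varepsilon'$-approximate $t$-design with $\varepsilon'\le N_B^{-t}$. Suppose the integer $k\ge t/2$ satisfies one of these conditions:*

$$\begin{aligned}
&\text{(a)}\quad t\ge C\log N_A\quad\text{and}\quad k\le\frac t2\Big(1+\frac{c}{\log(2+N_A/t)}\Big);\\
&\text{(b)}\quad k\le\frac{(1-\eta)\,t}{1+\sqrt{N_A/(N_A+t)}};\\
&\text{(c)}\quad t\ge CN_A\quad\text{and}\quad k\le(1-\eta)\frac\pi2\,t .
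\end{aligned}$$

*Then*

$$\mathbb E\,\mathrm{err}_k(\Phi)\le\varepsilon:=Ce^{-c\min(t,N_A)}+\sqrt{C_0^{\,t}D_k/N_B}.$$

*In particular, the projected ensemble is a $\sqrt\varepsilon$-approximate $k$-design with probability at least $1-\sqrt\varepsilon$.*

For comparison, Ref. [3] assumes $t=2k$, $\varepsilon'=O(N_B^{-2k}N_A^{-1})$ and $N_B>N_A^{k+1}$. For large $k$ and $N_A$, these imply our accuracy condition and make the square root at most $e^{-k}$. Under the same hypotheses, part (a) therefore replaces $O(k/\sqrt{N_A})$ by $O(e^{-c\min(k,N_A)})$ for every $k$ above a constant times $\log N_A$. It gives the same bound from $t=2k-1$.

The proof is in SM A–E and has two steps. First, we replace each $q_z$ by a nearby nonnegative polynomial weight divisible by $q_z^\ell$. This is possible when $2\ell+\ell^2/N_A$ is slightly below $t$, and the reweighted ensemble is an exact $\ell$-design up to finite-bath corrections. Polynomial approximation of the normalization appears in Refs. [1,5,6], and Ref. [5] uses least squares. We apply least squares to the amplitude and then square it, which keeps the weights nonnegative.

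Second, we use this nonnegativity to control moments above $\ell$, through linear programming bounds on the frame potential [7]. Part (a) uses Hermite interpolation, as in energy bounds for designs [8]. Part (b) adapts Banaszczyk's argument for lattices [9].

Part (c) adapts the Mellin-transform construction behind OpenAI's determination of the Cohn–Elkies sphere-packing exponent [10], which was conjectured in Ref. [11]. The role of Wallis' product comes from Ref. [10], and Salmon [12] treats the corresponding exponent for spherical designs. We need a version on projective space whose high harmonic coefficients are quantitatively negative, and we prove it in full.

**The gain is at most a constant factor** — The next result limits what any such theorem can give.

**Theorem 2.** *For each $\eta\in(0,1)$ there is $C$ with the following property. In either case below, for all sufficiently large $N_B$, some exact global $t$-design has $\mathbb E\,\mathrm{err}_k(\Phi)\ge2-\eta$.*

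1. *$N_A\ge C$, $t\ge CN_A$, and $k\ge(1+\eta)et$.*
2. *$t\ge C$, $N_A$ is sufficiently large in terms of $t$ and $\eta$, and $k\ge(1+\eta)2t/\pi$.*

The proof, in SM F, replaces the hidden sign of Ref. [3] by a hidden lattice shift or by hidden phases. Given the hidden variable, most of the projected moment lies in a small subspace.

**The extra moments need not be present globally** — An exact design can be an approximate design of higher order without any measurement. This does not account for Theorem 1(c).

**Theorem 3.** *Fix $\eta\in(0,1)$. For all sufficiently large $t$, and all global dimensions sufficiently large in terms of $t$ and $\eta$, there is an exact $t$-design whose own $k$-th moment is at trace-norm distance at least $2-\eta$ from Haar for every $k\ge(1+\eta)4t/\pi$.*

Note that $4/\pi<3/2<\pi/2$. These ensembles are almost maximally far from $\lfloor3t/2\rfloor$-designs. For $t\gg N_A\gg1$ and a large bath, their typical members nevertheless project to accurate $\lfloor3t/2\rfloor$-designs.

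**Discussion** — For $t\gg N_A\gg1$ and a large bath, the best ratio $k/t$ that can be guaranteed lies between $\pi/2$ and $e$. An increase in trace-norm design order under measurement is therefore not, by itself, evidence of chaos.

We have not determined the exact ratio, and the question is tied to sphere packing. By SM F, a guaranteed ratio $r$ forces lattice packings in $\mathbb R^{2n}$ to have density at most $(e/(4r)+o(1))^n$. At $r=\pi/2$ this is exactly the Cohn–Elkies rate. Any larger constant would improve that rate exponentially for lattices, a type of improvement announced only recently [13].

Our results concern trace-norm error, not relative error. They do not improve on Refs. [3,4] when $t$ is below a constant times $\log N_A$.

---

# Supplemental Materials

Write $d=N_A$, $n=d-1$, $N=N_AN_B$ and $(a)_j=a(a+1)\cdots(a+j-1)$. Logarithms are natural.

## A. The frame potential

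For states $\psi,\phi$ on $A$, put $x=|\langle\psi|\phi\rangle|^2$ and $u=1-x$. If either state is Haar random, $u$ has density $nu^{n-1}$ on $[0,1]$. We write $\langle\cdot\rangle$ for averages against this density. Its orthogonal polynomials, normalized by $P_j(0)=1$, are

$$P_j(u)=\frac{u^{1-n}}{(n)_j}\,\partial_u^j\big[u^{n-1+j}(1-u)^j\big].$$

We use the following standard facts [7]. Let $H_0=1$ and $H_j=D_j^2-D_{j-1}^2$. Then $|P_j|\le1$ on $[0,1]$ and $\langle P_j^2\rangle=1/H_j$. Moreover, $H_jP_j(u)$ is the kernel of the orthogonal projector onto the $j$-th harmonic subspace of $L^2(\mathbb{CP}^n)$. So for every finite positive measure $\mu$ on states,

$$S_j:=\iint H_jP_j\,d\mu\,d\mu\ge0,\qquad S_0=|\mu|^2,$$

where $|\mu|$ is the total mass.

Integrating by parts $j$ times gives

$$\lambda_{k,j}:=D_k\langle x^kP_j\rangle=\prod_{i=0}^{j-1}\frac{k-i}{k+d+i},\tag{A1}$$

$$\langle u^{-s}P_j\rangle=c_j\frac{(s)_j}{(n-s)_{j+1}},\qquad c_j=\frac{n!\,j!}{(j+n-1)!},\qquad\operatorname{Re}s<n.\tag{A2}$$

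Thus $D_kx^k=\sum_{j\le k}\lambda_{k,j}H_jP_j$, and in particular $\sum_j\lambda_{k,j}H_j=D_k$.

Let $\rho_\mu^{(k)}$ be the $k$-th moment of $\mu$, and let $F_k=\iint x^k\,d\mu\,d\mu$ be its frame potential. Cauchy–Schwarz on the symmetric subspace gives

$$\big\|\rho^{(k)}_\mu-|\mu|\rho^{(k)}_{\rm Haar}\big\|_1^2\le D_kF_k-S_0=\sum_{j=1}^k\lambda_{k,j}S_j.\tag{A3}$$

**Definition.** A *$\beta$-certificate for $(\ell,k)$* is a real polynomial $V(x)$ of degree at most $\ell$ such that

$$\langle V\rangle\le\beta,\qquad\max_{[0,1]}|V|\le2\cdot16^\ell D_k,\qquad\sum_{j=1}^k\lambda_{k,j}S_j\le\iint V\,d\mu\,d\mu$$

for every finite positive measure $\mu$.

## B. Reweighting the projected ensemble

For integers $0\le m\le p$, let $R$ be the orthogonal projection of $1$ onto $\mathrm{span}(r^m,\dots,r^p)$ in $L^2([0,\infty),r^de^{-r}dr/d!)$. Put $\delta=\|1-R\|^2=1-\|R\|^2$.

**Lemma 4.** *For every integer $1\le a\le\min(d,p-m+1)$,*

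$$\delta\le\prod_{i=0}^{a-1}\frac{(m+i)^2}{(d-i)(p-m+1-i)}.$$

*Proof.* The functions $r^mL_j^{(d+2m)}(r)$, with $L_j^{(\alpha)}$ the Laguerre polynomials, form a complete orthogonal system. Their squared norms are $(d+2m+j)!/(j!\,d!)$. By Rodrigues' formula, their inner products with $1$ are $(d+m)!\,(m)_j/(j!\,d!)$. Parseval's identity gives

$$\delta=\sum_{j>p-m}\pi_j(d,m),\qquad\pi_j(d,m)=\frac{(d+m)!^2\,(m)_j^2}{d!\,j!\,(d+2m+j)!},\qquad\sum_{j\ge0}\pi_j(d,m)=1.$$

The last identity holds for all integers $d,m\ge0$. For $j\ge a$,

$$j(j-1)\cdots(j-a+1)\,\pi_j(d,m)=\frac{(m)_a^2\,(d-a)!}{d!}\,\pi_{j-a}(d-a,m+a).$$

Sum over $j$ and apply Markov's inequality to this factorial moment. ∎

**Proposition 5.** *Let $4p+2\le t$, $\ell=2m+1$ and $k\ge t/2$, and suppose $(\ell,k)$ has a $\beta$-certificate. Then every $N_B^{-t}$-approximate $t$-design satisfies*

$$\mathbb E\,\mathrm{err}_k\le6\sqrt\delta+\sqrt\beta+\sqrt{C_0^{\,t}D_k/N_B}.$$

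*Proof.* Let $\theta=C_1^tD_k/N_B$, with $C_1$ a large absolute constant, and let $C_0=81C_1$. We may assume $\theta\le1$, so that $t\le N_B$.

Draw $L\sim\mathrm{Gamma}(N,1)$ independently of $\Phi$, and set

$$r_z=Lq_z,\qquad w_z=\frac{r_zR(r_z)^2}{N},\qquad Y=\sum_z\frac{r_z}{N}\big(1-R(r_z)\big)^2.$$

Let $\mu$ give mass $w_z$ to $\Phi_z$. Put $I=\iint V\,d\mu\,d\mu$ and $X=\sum_z|q_z-w_z|$. Since $\big||\mu|-1\big|\le X$, Eq. (A3) gives

$$\mathrm{err}_k\le2X+\sqrt I.\tag{B1}$$

We have $|1-R^2|\le2|1-R|+(1-R)^2$, $\mathbb EL=N$ and $\mathbb E|L/N-1|\le N^{-1/2}$. By Cauchy–Schwarz,

$$\mathbb EX\le N^{-1/2}+2\sqrt{\mathbb EY}+\mathbb EY.\tag{B2}$$

*Haar averages.* For Haar $\Phi$, the vectors $g_z=\sqrt L\,\tilde\Phi_z$ are independent standard complex Gaussians. The $r_z$ are then $\mathrm{Gamma}(d,1)$ and independent of the directions, which are independent and Haar. Hence $\mathbb EY=\delta$ and $\mathbb Ew_z\le1/N_B$. The terms $z\ne z'$ contribute at most $\beta$ to $\mathbb EI$.

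Gaussian hypercontractivity [14] states that $\|f\|_4^2\le3^{\deg f}\|f\|_2^2$ for real polynomials $f$. Apply it to each real coordinate of $g_zR(|g_z|^2)$ and sum. This gives $\|r_zR(r_z)^2\|_2\le3^{2p+1}d$, so $\sum_z\mathbb Ew_z^2\le3^t/N_B$. The terms $z=z'$ therefore contribute at most $\theta/2$.

*Passing to the design.* Every monomial of $w_z$ has degree between $\ell$ and $2p+1$. So $I$ is a linear combination of terms

$$L^{a+b}\sum_{z,z'}q_z^aq_{z'}^b|\langle\Phi_z|\Phi_{z'}\rangle|^{2i},\qquad i\le\ell\le a,b\le2p+1.$$

The sum is the expectation in $\Phi^{\otimes(a+b)}$ of an operator of norm one. On $A$, this operator swaps $i$ pairs of copies. On $B$, it projects onto the span of the vectors $|z\rangle^{\otimes a}|z'\rangle^{\otimes b}$. Since $a+b\le t$, passing from Haar to the design changes the mean of the term by at most $N_B^{-t}(N)_{a+b}\le N_B^{-t}(2N)^{a+b}$. The terms $L^a\sum_zq_z^a$ of $Y$ are handled in the same way.

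It remains to bound coefficients. Let $R^+$ be $R$ with its coefficients replaced by their absolute values. The same replacement in the orthonormal Laguerre polynomial of degree $j\le p$ gives, at $r=2N$,

$$\frac{L_j^{(d)}(-2N)}{\sqrt{(d+1)_j/j!}}\le\frac{(2N+j+d)^j}{\sqrt{j!\,d^j}}\le(4N_B)^j\sqrt{D_j}.$$

As $\|R\|\le1$, we get $R^+(2N)\le2(4N_B)^p\sqrt{D_p}$. Also $D_p^2\le4^pD_{2p}\le4^pD_k$.

By Bernstein's ellipse inequality, $|V|\le(3+\sqrt8)^\ell\max_{[0,1]}|V|$ on the unit circle. So the absolute values of its coefficients sum to at most $12^\ell\max_{[0,1]}|V|$.

The changes in $\mathbb EY$ and $\mathbb EI$ are therefore at most

$$2N_B^{-t}\big(1+R^+(2N)\big)^2\le\theta,\qquad8\cdot192^\ell D_k\,N_B^{-t}R^+(2N)^4\le\theta^2/2,$$

where we used $4p\le t-2$. Thus $\mathbb EY\le\delta+\theta$ and $\mathbb EI\le\beta+\theta$. Now (B1) and (B2) give $\mathbb E\,\mathrm{err}_k\le6\sqrt\delta+\sqrt\beta+9\sqrt\theta$. ∎

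## C. Two elementary certificates

**Lemma 6.** *If $k\ge\ell=2m+1$, then $(\ell,k)$ has a $(D_k/H_m)$-certificate.*

*Proof.* Let $x_1,\dots,x_m\in(0,1)$ be the zeros of $P_m$ in the variable $x$. Let $Q$, of degree less than $2m$, interpolate $x^k$ and its derivative at these points. Then

$$x^k-Q(x)=E(x)\prod_i(x-x_i)^2,$$

where $E$ is the complete homogeneous symmetric polynomial of degree $k-2m$ in $x,x_1,x_1,\dots,x_m,x_m$. On $[0,1]$ we have $0\le E(x)\le E(1)\le\prod_i(1-x_i)^{-2}$. Hence $0\le x^k-Q\le P_m^2$.

Take $V=D_k(Q+P_m^2)-1$. It lies between $D_kx^k-1$ and $D_k(x^k+P_m^2)-1$, which gives all three properties. ∎

**Lemma 7.** *Let $\eta\in(0,1)$, $k\le(1-\eta)(\ell+\ell^2/d)$ and $\beta=4e^{-\eta^2n/4}\le1$. Then $(\ell,k)$ has a $\beta$-certificate.*

*Proof.* If $k\le\ell$, take $V=D_kx^k-1$. Otherwise the hypothesis forces $\kappa:=\ell+\ell^2/d\ge\eta d$. Put $k'=\lfloor(1-\eta/2)\kappa\rfloor\ge k$. For $\ell<j\le k<i\le k'$, Eq. (A1) gives

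$$\frac{\lambda_{i-1,j}/D_{i-1}}{\lambda_{i,j}/D_i}=1-\frac{j(j+n)-in}{i^2}\le1-\frac{\eta n}{2\kappa}.$$

There are at least $\eta\kappa/2-1$ values of $i$, so the product of these ratios is at most $\beta/2$. Since $F_{k'}\le F_k$,

$$\sum_{j>\ell}\lambda_{k,j}S_j\le\frac\beta2D_kF_{k'}\le\frac\beta2\sum_{j\ge0}\lambda_{k,j}S_j.$$

Rearranging bounds the left side by $\beta\sum_{j\le\ell}\lambda_{k,j}S_j$. Take $V=(1+\beta)\sum_{j=0}^\ell\lambda_{k,j}H_jP_j-1$. ∎

## D. A certificate with constant $\pi/2$

We first prove a positivity criterion for inverse Laplace transforms.

**Lemma 8.** *Let $F(s)=e^{Ls}\prod_i(b_i-s)/\prod_j(s-a_j)$, with real $L$ and finite nonempty families of real numbers satisfying $\max a_j<\min b_i$. If $F'>0$ somewhere in $\mathcal I=(\max a_j,\min b_i)$, then the sum of the residues of $F$ is nonnegative.*

*Proof.* On $\mathcal I$ we have $F>0$ and

$$(\log F)'=L-\sum_i(b_i-s)^{-1}-\sum_j(s-a_j)^{-1}.$$

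So $L>0$, and $F'$ has a smallest zero $\sigma\in\mathcal I$. For $x\le\sigma$ and $y>0$, the continuous argument of $F(x+iy)$ is

$$A(x,y)=Ly-\sum_i\arctan\frac{y}{b_i-x}-\sum_j\arg(x+iy-a_j),$$

with each $\arg$ in $(0,\pi)$. Each subtracted angle, divided by $y$, has negative $y$-derivative. Hence $A/y$ increases strictly to $L$ as $y\to\infty$. Its limit as $y\downarrow0$ is negative or $-\infty$ for $x<\sigma$, and zero for $x=\sigma$.

For each $x<\sigma$ there is therefore a unique $y(x)>0$ with $A=0$, and $\partial_yA>0$ there. The function $y(x)$ is smooth. It is bounded because the angles are bounded. It tends to zero as $x\uparrow\sigma$, because $A(\sigma,y)>0$ for every $y>0$.

On this curve $f(x):=F(x+iy(x))$ is positive. The Cauchy–Riemann equations give

$$\frac{(\log f)'(x)}{1+y'(x)^2}=\operatorname{Re}\frac{F'}{F}=\partial_yA>0,$$

so $f$ is increasing.

Integrate $F$ around the region $x_0<x<x_1$, $|y|<y(x)$, and let $x_0\to-\infty$ and $x_1\uparrow\sigma$. The vertical sides vanish in the limit, as do the boundary values of $fy$. So

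$$\sum\operatorname{Res}F=-\frac1\pi\int_{-\infty}^\sigma fy'\,dx=\frac1\pi\int_{-\infty}^\sigma yf'\,dx\ge0.\qquad∎$$

**Lemma 9.** *For each $\eta\in(0,1)$ there is $C$ such that, if $d\ge C$, $\ell\ge Cd$ and $k\le(1-\eta)\pi\ell^2/(2d)$, then $(\ell,k)$ has an $e^{-\eta d/16}$-certificate.*

*Proof.* We construct a nonnegative function whose harmonic coefficients above $\ell$ are sufficiently negative. Asymptotic notation refers to $n\to\infty$ with $\eta$ fixed, uniformly in $\ell$, $k$ and $j$.

**Step 1: the Mellin transform.** By Wallis' product, we can fix an integer $B$ and $\alpha\in(0,1/4)$ with

$$(1+\alpha)\prod_{b=1}^B\Big(1-\frac1{4b^2}\Big)<\frac{2}{\pi(1-\eta/4)}.$$

Put $h=\lceil\alpha n\rceil$, $v=n+2h$, $\sigma_0=n+\frac12$ and $\sigma_1=n+h$. Let $J$ be the set of integers in $\bigcup_{b=1}^B[(2b-1)v,2bv)$. Define

$$Z(s)=\prod_{q\in J}(n+h+q-s)(h+q+s),\qquad W(s)=\Gamma(s)Z(s),\qquad\log U_1=(\log W)'(\sigma_1).$$

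Note that $Z(n-s)=Z(s)$. We have

$$\log U_1=\frac{\Gamma'}{\Gamma}(n+h)-\sum_{q\in J}\Big(\frac1q-\frac1{q+v}\Big)=\log(n+h)+\sum_{b=1}^B\log\Big(1-\frac1{4b^2}\Big)+o(1).$$

So for large $n$,

$$K:=\frac{\ell^2}{U_1}\ge(1-\eta/4)\frac{\pi\ell^2}{2d}.\tag{D1}$$

For $a>0$, the product formula for $\Gamma$ reads

$$|\Gamma(a+i\tau)/\Gamma(a)|^2=\prod_{q\ge0}\big(1+\tau^2/(a+q)^2\big)^{-1}.\tag{D2}$$

The distances from $\sigma_1$ to the zeros of $Z$ form the disjoint sets $J$ and $J+v$. They cancel distinct factors of (D2) at $a=\sigma_1$, and leave at least those at distances $n+h,\dots,v-1$. Hence

$$|W(\sigma_1+i\tau)|\le\frac{W(\sigma_1)}{1+\tau^2/v^2},\qquad\frac1{2\pi}\int|W(\sigma_1+i\tau)|\,d\tau\le\frac v2W(\sigma_1).\tag{D3}$$

On $(0,\sigma_1]$, the function

$$(\log W)''(\sigma)=\sum_{i\ge0,\ i\notin h+J}(\sigma+i)^{-2}-\sum_{q\in J}(\sigma_1+q-\sigma)^{-2}$$

is decreasing. By the same cancellation, it is at least $h/v^2$ at $\sigma_1$. Taylor's formula at $\sigma_1$ now gives

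$$\vartheta:=\frac{W(\sigma_1)U_1^{-\sigma_1}}{W(\sigma_0)U_1^{-\sigma_0}}\le\exp\Big(-\frac{h(h-\frac12)^2}{2v^2}\Big)=e^{-\Omega(n)}.\tag{D4}$$

For $U>0$, define the bounded real function

$$g(U)=\frac1{2\pi i}\int_{\operatorname{Re}s=0}G(s)U^{-s}\,ds,\qquad G(s)=\frac{sW(s)}{(s+\frac12)(\sigma_0-s)}.$$

Exponential decay of $W$ in vertical strips justifies the contour shifts and exchanges of integrals below.

**Step 2: $g\ge0$.** For $U\ge U_1$, move the contour to $\operatorname{Re}s=\sigma_1$. The pole at $\sigma_0$ contributes $\frac{\sigma_0}{n+1}W(\sigma_0)U^{-\sigma_0}$. By (D3) and (D4), the remaining integral has modulus at most $\frac{v}{2h-1}\vartheta\,W(\sigma_0)U^{-\sigma_0}$. So $g(U)>0$.

For $U\le U_1$, write

$$g(U)=U^{-\sigma_0}\int_0^Uf(y)y^{\sigma_0-1}dy,\qquad f(y)=\frac1{2\pi i}\int_{\operatorname{Re}s=0}\frac{\Gamma(s+1)Z(s)}{s+\frac12}y^{-s}\,ds.$$

It suffices to show $f(y)\ge0$ for $0<y\le U_1$. At $\sigma_1$, the integrand of $f$ has logarithmic derivative

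$$\log(U_1/y)+\frac1{\sigma_1}-\frac1{\sigma_1+1/2}>0.$$

Replace $\Gamma(s+1)$ by Euler's approximant $M!\,M^s/(s+1)_M$. For large $M$, this derivative stays positive, and every negative zero of $Z$ cancels a pole. The integrand is then a positive multiple of a function satisfying Lemma 8, with $L=\log(M/y)$. Closing the contour to the left shows that its integral is nonnegative.

On $s=i\tau$, the approximant has modulus $\prod_{q=1}^M(1+\tau^2/q^2)^{-1/2}$, which decreases in $M$. Dominated convergence gives $f(y)\ge0$.

**Step 3: the harmonic coefficients.** Let $\hat g_j=\langle g(Ku)P_j\rangle$. Since $g\ge0$, we have $|\hat g_j|\le\hat g_0$. Mellin inversion gives

$$\hat g_0\le nK^{-n}\int_0^\infty g(U)U^{n-1}dU=nK^{-n}G(n)\le2e^Bn\,K^{-n}W(\sigma_0).\tag{D5}$$

Here we used $\Gamma(n)\le\Gamma(\sigma_0)$ and $Z(n)/Z(\sigma_0)\le(1+1/v)^{Bv}$.

Now let $j>\ell$. By (A2) and the symmetry of $Z$,

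$$\hat g_j=\frac{c_j}{2\pi i}\int_{\operatorname{Re}s=0}\frac{s\,W(n-s)\,T_j(s)}{(s+\frac12)(\sigma_0-s)}\,ds,\qquad T_j(s)=\frac{K^{-s}\,\Gamma(j+s)}{\Gamma(j+n+1-s)}.$$

Move the contour to $\operatorname{Re}s=-h$. The only pole crossed is $s=-\frac12$, which contributes

$$-\frac{c_jW(\sigma_0)T_j(-\frac12)}{2(n+1)}.$$

By (D2), $|T_j(-h+i\tau)|\le T_j(-h)$. By (D3), the remaining integral is therefore $O\big(c_jW(\sigma_1)T_j(-h)\big)$.

We have $\Gamma'(a)/\Gamma(a)\ge\log(a-1)$ for $a>1$, as well as $j\ge n$ and $h+1\le n/2$. So on $[-h,-\frac12]$,

$$(\log T_j)'\ge\log\frac{(j-h-1)(j+n)}K\ge\log\frac{j^2}K\ge\log U_1.$$

It follows that $W(\sigma_1)T_j(-h)\le\vartheta\,W(\sigma_0)T_j(-\frac12)$. For large $n$ the pole dominates, and

$$-\hat g_j\ge\frac{c_jW(\sigma_0)T_j(-\frac12)}{4(n+1)}.$$

The quantity $c_jT_j(-\frac12)$ equals $n!\sqrt K$ divided by

$$(j+1)\cdots(j+n-1)\cdot(j-\tfrac12)(j+\tfrac12)\cdots(j+n+\tfrac12).$$

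These $2n+1$ factors have mean $y_j=j+n/2$. The AM–GM inequality and (D5) yield

$$-\hat g_j/\hat g_0\ge n^{-O(1)}\,n!\,(K/y_j^2)^{n+1/2}.\tag{D6}$$

**Step 4: the certificate.** Put $a=(1-\eta/2)\pi\ell^2/(2d)$. For $C$ large, $a\ge k+d/2$ and $n^2/(4a)\le\eta n/8$. Apply $(1-b)/(1+b)\le e^{-2b}$ to each factor of (A1), with $b=(i+d/2)/(k+d/2)$. For $j\le k$, this gives

$$\lambda_{k,j}\le e^{-j(j+n)/a}\le e^{\eta n/8}e^{-y_j^2/a}.$$

We have $b^{n+1/2}e^{-b}\le(n+1)!$ for all $b\ge0$, and $a/K\le1-\eta/4$ by (D1). So (D6) implies, for $\ell<j\le k$,

$$\frac{\lambda_{k,j}\,\hat g_0}{|\hat g_j|}\le n^{O(1)}e^{\eta n/8}(a/K)^{n+1/2}\le\beta:=e^{-\eta d/16}.$$

The convolution on $\mathbb{CP}^n$ of the nonnegative kernels $g(Ku)$ and $D_Mx^M$ is $\sum_{j\le M}\lambda_{M,j}\hat g_jH_jP_j$. Hence $\sum_{j\le M}\lambda_{M,j}\hat g_jS_j\ge0$. Drop the nonpositive terms with $j>\max(k,\ell)$ and let $M\to\infty$, so that $\lambda_{M,j}\to1$. We obtain

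$$\sum_{\ell<j\le k}\lambda_{k,j}S_j\le\frac\beta{\hat g_0}\sum_{\ell<j\le k}|\hat g_j|S_j\le\beta\sum_{j\le\ell}S_j.$$

Take $V=\sum_{j=1}^\ell\lambda_{k,j}H_jP_j+\beta\sum_{j=0}^\ell H_jP_j$. Then $\langle V\rangle=\beta$, and $|V|\le D_k+D_\ell^2\le D_k+16^\ell$ because $\ell\ge d$. ∎

## E. Proof of Theorem 1

Since $\mathrm{err}_k\le2$, we may assume that $\min(t,d)$ is large in terms of $\eta$. Put $p=\lfloor(t-2)/4\rfloor$. By Proposition 5, it suffices to choose $m$ so that $\delta$ and $\beta$ are exponentially small in $\min(t,d)$.

*Parts (b) and (c).* Let $y=(\sqrt{d^2+td}-d)/2$, so that $y+y^2/d=t/4$ and $y\ge\min(t,d)/5$. Choose

$$m=\lfloor(1-\eta/8)y\rfloor,\qquad a=\lfloor\eta\min(t,d)/100\rfloor.$$

For $0\le i\le a$,

$$m+i\le(1-\eta/16)y,\qquad d-i\ge(1-\eta/16)d,\qquad p-m+1-i\ge t/4-y=y^2/d.$$

Lemma 4 gives $\delta\le(1-\eta/16)^a$. Also $\ell=2m+1\ge2(1-\eta/6)y$.

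For (b), note that

$$2y+\frac{4y^2}d=t-2y=\frac{t}{1+\sqrt{d/(d+t)}}.$$

Thus $\ell+\ell^2/d\ge(1-\eta/3)(t-2y)$, and so $k\le(1-\eta/2)(\ell+\ell^2/d)$. Apply Lemma 7 with $\eta/2$.

For (c), we have $4y^2/d=t-4y\ge t-2\sqrt{td}$. For $C$ large, this gives $\ell^2/d\ge(1-\eta/2)t$. Hence $\ell/d\ge\sqrt{C/2}$ and $k\le(1-\eta/2)\pi\ell^2/(2d)$. Apply Lemma 9 with $\eta/2$.

*Part (a).* Fix a small absolute $c_0>0$. If $t\ge c_0d$, then $1/(1+\sqrt{d/(d+t)})$ exceeds $1/2$ by an absolute constant. For small $c$, the claim then follows from (b) with a small absolute value of $\eta$.

Otherwise $\Lambda=\log(d/t)$ is large. Choose $a=\lceil t/(100\Lambda)\rceil$ and $m=p-a+1\ge t/5$. Lemma 4 gives

$$\delta\le\frac{(2p^2/d)^a}{a!}\le\Big(\frac{t^2}{da}\Big)^a\le(100\Lambda e^{-\Lambda})^a\le e^{-t/200}.$$

For $c\le1/50$ we have $k-2m\le3+3t/(100\Lambda)$. Moreover,

$$H_m\ge\frac{D_m^2}2,\qquad\frac{D_{2m}}{D_m^2}\le\frac{(1+m/d)^m}{\binom{2m}m}\le t\,2^{-t/5},\qquad\frac{D_k}{D_{2m}}\le\Big(1+\frac d{2m}\Big)^{k-2m}\le e^{2\Lambda(k-2m)}.$$

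Lemma 6 therefore supplies a certificate with

$$\beta\le2t\,d^6\,2^{-t/5}e^{0.06t}\le e^{-t/20},$$

where the last step uses $t\ge C\log d$.

The probability statement is Markov's inequality. ∎

## F. Proofs of Theorems 2 and 3

A monomial has bidegree $(b,b)$ if it has degree $b$ in the coordinates and degree $b$ in their conjugates. For a nonzero vector $g$ and a projector $\Pi$ on the $k$-fold symmetric subspace, write $\Pi(g)=\langle g^{\otimes k}|\Pi|g^{\otimes k}\rangle/|g|^{2k}$. The next lemma extends the hidden-sign construction of Ref. [3].

**Lemma 10.** *Let $t\ge2$, and let $g\in\mathbb C^d$ be a standard complex Gaussian, jointly distributed with a variable $\omega$. Suppose that, conditionally on $\omega$, its moments of bidegree $(b,b)$ are Gaussian for all $b\le t/2$. Then there are exact global $t$-designs, one for each $N_B$, such that for any measurable family of projectors $\Pi_\omega$,*

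$$\liminf_{N_B\to\infty}\tfrac12\mathbb E\,\mathrm{err}_k\ge\mathbb E\,\Pi_\omega(g)-\frac{\mathbb E\operatorname{tr}\Pi_\omega}{D_k}-\frac1{\sqrt d}.$$

*Proof.* Draw $\omega$, then conditionally independent copies $g_z$ of $g$, and independent uniform phases $\theta_z$. Let $G=\sum_ze^{i\theta_z}g_z\otimes|z\rangle$.

A monomial of bidegree $(t,t)$ survives the phase average only if it has some bidegree $(t_z,t_z)$ in each block. At most one $t_z$ exceeds $t/2$. The conditional moments of all other blocks are Gaussian constants, and averaging over $\omega$ makes the remaining one Gaussian. So $G$ has Gaussian moments of bidegree $(t,t)$.

Reweight the joint law of $(\omega,G)$ by $|G|^{2t}/(N)_t$. Then $\Phi=G/|G|$ is an exact $t$-design. The weight has mean one and tends to one in probability, by the conditional law of large numbers. It therefore tends to one in $L^1$ and can be ignored in the limit.

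Finally,

$$\tfrac12\mathrm{err}_k\ge\frac{\sum_z|g_z|^2\,\Pi_\omega(g_z)}{\sum_z|g_z|^2}-\frac{\operatorname{tr}\Pi_\omega}{D_k}.$$

Apply the law of large numbers again, and use $\mathbb E\big||g|^2/d-1\big|\le d^{-1/2}$. ∎

### Lattices: Theorem 2, case 1

Fix $\alpha>0$ with $(1+\alpha)^4<1+\eta$.

*Step 1: high frequencies.* Let $X$ be a standard real Gaussian and $a\ge\sqrt{2(1+\alpha)t}$. We claim there is a function $h_a$, depending continuously on $a$, such that

$$|h_a|\le e^{-c_\alpha a^2},\qquad\mathbb E[f(X)e^{iaX}]=\mathbb E[f(X)h_a(X)]\tag{F1}$$

for every polynomial $f$ of degree at most $t$, with $c_\alpha>0$. This is a form of the restricted-range inequality for weighted polynomials [15].

Write $\mathbb E[f(X)e^{ibX}]=Q(b)e^{-b^2/2}$, where $\deg Q\le t$. Put $b(w)=\sqrt{t/2}\,(w+w^{-1})$. The function

$$w^{-t}Q(b(w))\,e^{-t(1+w^{-2})/2}$$

is analytic on $|w|\ge1$, including infinity. On $|w|=1$, it equals $Q(b)e^{-b^2/2}$ times a phase independent of $Q$.

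Write $a=\sqrt{2t}\cosh y$ with $y>0$, and apply Poisson's integral formula at $w=e^y$. This gives $Q(a)e^{-a^2/2}=\int Q(b)e^{-b^2/2}\,d\mu_a(b)$ for a complex measure $\mu_a$ on $\mathbb R$ that does not depend on $Q$. Its total variation is at most

$$e^{-t(\sinh2y-2y)/2}\le e^{-c_\alpha a^2},$$

since $\cosh^2y\ge1+\alpha$. Take $h_a(X)=\int e^{ibX}d\mu_a(b)$.

*Step 2: exact moments.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{2n}$, with density $\varphi$. The frequencies of a lattice $\mathcal L$ are the vectors $\xi$ with $\xi\cdot\mathcal L\subset2\pi\mathbb Z$. Suppose the shortest nonzero frequency has length $\lambda\ge\sqrt{2(1+\alpha)t}$. At most $(2i+3)^{2n}$ frequencies have length in $[i\lambda,(i+1)\lambda)$. So for $t\ge Cd$,

$$\sum_{\xi\ne0}e^{-c_\alpha|\xi|^2}\le1/d.$$

For $\omega\in\mathbb R^{2n}/\mathcal L$, define $\nu_{\mathcal L,\omega}$ by

$$\Big(1+\frac1d\Big)\nu_{\mathcal L,\omega}=\operatorname{covol}(\mathcal L)\sum_{x\in\mathcal L+\omega}\varphi(x)\delta_x+\Big(\frac1d-\operatorname{Re}\sum_{\xi\ne0}e^{-i\xi\cdot\omega}h_{|\xi|}\Big(\frac{\xi\cdot x}{|\xi|}\Big)\Big)\gamma(dx).$$

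Both parts are nonnegative. Poisson summation and (F1), applied along each $\xi$, show that $\nu_{\mathcal L,\omega}$ has the moments of $\gamma$ through degree $t$. Its average over uniform $\omega$ is exactly $\gamma$. On average, the lattice part has mass $d/(d+1)$.

*Step 3: few distinct states.* Choose $\mathcal L$ so that its frequency lattice has packing density $\Delta$ and $\lambda^2=2(1+\alpha)t$. Identify $\mathbb R^{2n}$ with $\mathbb C^n$.

Draw $\omega$ uniformly, and independently draw a standard complex Gaussian $g_1$. Let $b$ be the smallest integer power of $1+\alpha$ with $b\ge|g_1|$, and put $\zeta=g_1/b$. Since $|\zeta|\le1$, Step 2 applies to $\zeta\mathcal L$. Draw $X\sim\nu_{\zeta\mathcal L,\zeta\omega}$ and set $g=(g_1,X/\sqrt2)$. The pair $(g,\omega)$ satisfies the hypotheses of Lemma 10.

With probability tending to one as $d\to\infty$, uniformly in $t\ge Cd$, the point $X$ comes from the lattice part, $1/d\le|g_1|\le d$, and $|X|^2\le2n(1+\alpha)$. On this event $g$ is proportional to $(b,x/\sqrt2)$, where $b$ takes one of $O_\alpha(\log d)$ values and

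$$x\in\mathcal L+\omega,\qquad|x|^2\le2n(1+\alpha)^3.$$

The mean number of such $x$ is the volume of this ball divided by $\operatorname{covol}(\mathcal L)$, namely

$$\frac{(2\pi n(1+\alpha)^3)^n}{n!}\cdot\frac{(\pi\lambda^2/4)^n}{(2\pi)^{2n}\,n!\,\Delta}\le\frac{((1+\alpha)^4et/4)^n}{n!\,\Delta}.$$

Let $\Pi_\omega$ project onto the span of the $k$-th tensor powers of all these vectors $(b,x/\sqrt2)$. Then $\mathbb E\,\Pi_\omega(g)\to1$. Since $D_k\ge k^n/n!$, we also have $\mathbb E\operatorname{tr}\Pi_\omega/D_k\to0$ whenever

$$k\ge(1+\eta)\frac{et}{4\Delta^{1/n}}.\tag{F2}$$

The Minkowski–Hlawka theorem provides a lattice in $\mathbb R^{2n}$ with $\Delta\ge4^{-n}$. Lemma 10 now proves case 1. For general $\Delta$, (F2) gives the packing implication stated in the Discussion. ∎

### Polynomial phases: Theorem 2, case 2, and Theorem 3

We use polynomial phases, as in Ref. [16]. Given $m$ and a dimension $D>m$, choose a prime $P\in[D,2D]$. Let $f$ be uniform among the $P^m$ polynomials over $\mathbb F_P$ of degree at most $m$ with zero constant term. Put

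$$g_j=a_je^{2\pi if(j)/P},\qquad1\le j\le D,$$

where the $a_j$ are moduli of independent standard complex Gaussians.

By Newton's identities, the first $m$ power sums determine a multiset of given size $b\le m$ in $\mathbb F_P$. Hence $g$ has Gaussian moments of bidegree $(b,b)$ for all $b\le m$.

Let $\chi_f$ be the unit vector with the same phases and equal moduli. Its squared overlap with $g/|g|$ is $(\sum_ja_j)^2/(D\sum_ja_j^2)$, which tends to $\pi/4$ in probability as $D\to\infty$.

Fix $k>m$. Let $\Pi$ project onto the span, over all $f$, of the symmetric $k$-particle states with at least $m+1$ particles in the mode $\chi_f$. Its rank is at most

$$P^m\dim\mathrm{Sym}^{k-m-1}(\mathbb C^D)=O(D^{k-1}),$$

a vanishing fraction of $\dim\mathrm{Sym}^k(\mathbb C^D)$. On the other hand,

$$\liminf_{D\to\infty}\mathbb E\,\Pi(g)\ge\Pr[\mathrm{Bin}(k,\pi/4)>m].$$

The right side is at least $1-\eta/4$ when $k\ge(1+\eta)4m/\pi$ and $m$ is large in terms of $\eta$. By monotonicity under partial trace, it suffices in both theorems to treat the smallest admissible $k$.

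For Theorem 2, case 2, take $D=d$ and $m=\lfloor t/2\rfloor$. Apply a uniformly random diagonal unitary $\omega$ to $g$, and conjugate $\Pi$ by $\omega^{\otimes k}$. The resulting vector is exactly Gaussian, and its conditional moments are as required. Lemma 10 gives the claim.

For Theorem 3, take $D=N$ and $m=t$, and reweight the law of $g$ by $|g|^{2t}/(N)_t$. Then $g/|g|$ is an exact $t$-design. As in Lemma 10, the weight tends to one in $L^1$. For large $N$, testing with $\Pi$ shows that the $k$-th moment is at trace-norm distance at least $2-\eta$ from Haar. ∎
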